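# PSPACE-Hardness on Typical Histories for Linear Markets with One Asset and No Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear exchange market which is open for finitely many days. Each day brings a random shock and one perishable good. Money is the only asset, nobody may borrow, and everybody likes the goods she owns. Without the shocks, or with a complete set of contingent claims, Jain's algorithm finds an exact equilibrium in polynomial time. We show that in general the problem is PSPACE-complete, and that the difficulty does not hide in unlikely histories.

With $n$ traders it is PSPACE-complete to tell whether the opening price is at most 1.1 or at least 1.9, even if the equilibrium conditions need only hold up to a total expected error of $1/n$. Further, unless PSPACE = BPP, no polynomial time algorithm can always meet these conditions up to $1/n$ along, and within three days of, even one percent of the histories. Unless PSPACE = MA, polynomial size circuits cannot do so either, however they are found. The hard markets have polynomially many days, independent and identically distributed shocks, and polynomially bounded numbers. Their utilities and endowments depend on the day and its shock.

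## 1. Introduction

We determine the complexity of approximate equilibrium for linear utilities when trade is spread over time and the future is uncertain. The problem is PSPACE-complete. It remains hard if the algorithm may fail completely on most histories.

In the model of Arrow and Debreu [2] all goods are traded at once, and every trader has a single budget constraint. For linear utilities Jain [13] computed an exact equilibrium in polynomial time, using a convex program which had also been found by Nenakov and Primak [19]. Garg and Végh [12] later gave a strongly polynomial algorithm. For many non-linear utilities the problem is PPAD-complete [7, 9, 11].

Time and chance fit into that model only if claims on every future event are on sale in advance. Radner [22] dropped this assumption. His markets reopen every day, and wealth moves between days through a few assets. In Bewley's version [4] there is one asset, money, and no borrowing. Models of this kind are now standard in macroeconomics [14]. They have a feedback which the static model lacks. Savings depend on future prices, and future prices depend on who has saved. The whole distribution of money therefore becomes a state variable. Moll [18] argues that the resulting problem is too hard to be a plausible description of behavior.

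There is a well known reply. Rust [24] points out that randomization can sometimes remove the curse of dimensionality. Current methods [3, 17] represent an equilibrium by a neural network and train it to have a small error on simulated histories. They do not ask for a small error everywhere, which is the notion studied in [15]. A lower bound for uniform error would therefore say little about them. For instance, if a market evaluates a game tree, then errors on an exponentially small set of histories may change the value at the root.

In this paper we prove lower bounds which survive such errors. We use the finite horizon, linear version of Bewley's model, with $n$ traders.

- It is PSPACE-hard to approximate the opening price when the total *expected* error is $1/n$ (theorem 6).
- Call a history sound if the error is at most $1/n$ along it and within three days of it. It is PSPACE-hard, under randomized reductions, to make a random history sound with probability $n^{-c}$, where $c>0$ is a constant. Polynomial size circuits achieving this do not always exist, unless PSPACE = MA (theorem 7).
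- Polynomial space suffices to make every history sound (theorem 9).

The hard markets have a growing number of traders and days, and utilities which change with the day and the shock. The exponential number of histories is not by itself the obstacle. With complete markets the same data give an instance of Jain's problem (theorem 10). Nor is any trader's own problem hard. In our markets every decision is easy, given the prices of the current day and the next two.

The proof makes the market hold a short weighted list of candidate messages for an interactive proof, whose coins are the shocks. Expectations average the weights of tomorrow into those of today. So the weight of the true message is roughly at least the probability of a sound future, whatever happens on the other histories.

The interactive proof is that of Lund, Fortnow, Karloff and Nisan [16] and Shamir [25], in Shen's form [26]. Games against nature and interactive proofs were used for the hardness of stochastic optimization in [20, 10]. The idea of resolving short lists of polynomials by following such a proof to its end comes from the work of Cai, Pavan and Sivakumar on the permanent [5]. Truncated linear gates and price regulating traders are familiar from [8, 7]. Our gates use the cash-in-the-market pricing of Allen and Gale [1].

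Earlier negative results are of a different kind. Richter and Wong [23] obtain non-computable exact equilibria from utilities given by Turing machines. Chandra and Chandra [6] prove the undecidability of planning problems. Papadimitriou and Yannakakis [21] treat price adjustment with a black box excess demand. We know of no earlier lower bound for markets which tolerates arbitrary errors on most histories.

Jain proposed computability as a test of an equilibrium concept, since an economy which reaches an equilibrium has computed it. The static linear market passes this test. The sequential one would have to solve PSPACE-complete problems in order to stay near equilibrium on even a small fraction of its histories.

## 2. Model

There is a finite acyclic Markov chain with an initial state. A *history* $v$ is a path of positive probability $\pi(v)$ from the initial state. Its day is its number of steps, its last state is $s(v)$, and its parent is $v^-$. The history of day zero is denoted by $0$. A history is *complete* if its last state has no successor.

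There are $n$ traders. Trader $i$ starts with $m_i\ge0$ units of money, and $M=\sum_i m_i$. In state $s$ she receives $w_i(s)\ge0$ units of that day's good, and each unit she consumes gives her utility $u_i(s)\ge0$. We assume that everybody likes what she owns, i.e., $w_i(s)>0$ implies $u_i(s)>0$. All the data are rational.

Let $q_v>0$ be the price of money in units of the good. A *plan* of trader $i$ gives her consumption $x_{iv}\ge0$ and her savings $m_{iv}\ge0$ at every history, subject to

$$x_{iv}+q_vm_{iv}=w_i(s(v))+q_vm_{iv^-}. \tag{1}$$

Here $m_{i0^-}=m_i$. Money is redeemed at the end for one unit of utility. So the utility of the plan is

$$\sum_v\pi(v)u_i(s(v))x_{iv}+\sum_{v\text{ complete}}\pi(v)m_{iv}.$$

An *outcome* consists of prices and a plan for every trader. Put $M_v=\sum_im_{iv}$. An outcome is an *equilibrium* if every plan is optimal at these prices and $M_v=M$ for all $v$. By (1) the markets for the goods then clear too.

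We call a market *simple* if its numbers are written in unary and its chain has the following form. On each day after day zero a shock is drawn independently from one fixed distribution, and the state is the pair (day, shock). Some shocks close the market after that day's trade. On the last day all of them do.

## 3. Local Conditions

In this section we split the equilibrium conditions into one condition for each history. Fix the prices and define

$$g_{iv}=u_i(s(v))q_v-1,\qquad H_{iv}=\sum_{v'\text{ child of }v}\frac{\pi(v')}{\pi(v)}V_{iv'},\qquad V_{iv}=\max(g_{iv},H_{iv}).$$

Thus $g$ is the gain from spending a unit of money now instead of redeeming it, and $H\ge0$ is the gain from carrying it into tomorrow. At a complete history $H=0$. Let $e_{iv}=x_{iv}/q_v$ be the money spent. The *regret* of $i$ at $v$ is

$$r_{iv}=(V_{iv}-g_{iv})e_{iv}+(V_{iv}-H_{iv})m_{iv}.$$

Both terms are non-negative, so

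$$(H_{iv}-g_{iv})e_{iv}\le r_{iv},\qquad (g_{iv}-H_{iv})m_{iv}\le r_{iv}. \tag{2}$$

**Lemma 1** *The utility of a plan of trader $i$ is below her optimum by exactly $\sum_v\pi(v)r_{iv}$.*

**Proof :** By (1),

$$(1+V_{iv})\left(\frac{w_i(s(v))}{q_v}+m_{iv^-}\right)=u_i(s(v))x_{iv}+(1+H_{iv})m_{iv}+r_{iv}.$$

Multiply by $\pi(v)$ and add over all $v$. The savings at incomplete histories cancel. So the utility equals

$$(1+V_{i0})m_i+\sum_v\pi(v)(1+V_{iv})\frac{w_i(s(v))}{q_v}-\sum_v\pi(v)r_{iv}.$$

Only the last sum depends on the plan. It vanishes if she spends everything when $g>H$ and saves everything otherwise. Q.E.D.

Define the error at $v$ as

$$\mathrm{err}(v)=|M_v-M|+\sum_ir_{iv}.$$

An outcome is an equilibrium if and only if all its errors are zero. We use two relaxations.

An outcome is an *$\epsilon$-equilibrium* if $\sum_v\pi(v)\,\mathrm{err}(v)\le\epsilon$. By lemma 1 this says that the lost utility and the expected imbalance add up to at most $\epsilon$.

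A complete history is *$\epsilon$-sound* if $\mathrm{err}(v)\le\epsilon$ for every $v$ which extends one of its prefixes by at most three days. We look ahead because a small regret means little if the prices of the next days can be invented freely. No bound is placed on the other errors.

## 4. Averaging Circuits

We first solve PSPACE problems with a device which is easier to program than a market. Let $F$ be an alphabet of $k$ letters. An *averaging circuit* has $N$ gates, divided into levels $1,\dots,T$. An *assignment* gives every gate $j$ of level $t$ a value $z_j(v)\in[0,\kappa_j(v)]$ at every word $v\in F^t$. The cap $\kappa_j(v)\in\{0,1\}$ is part of the circuit and depends only on the last letter of $v$. It is 1 unless we say otherwise.

Gate $j$ has a rational constant $c_j\ge0$ and is of one of two kinds.

- A *local* gate reads a set of other gates of levels $t$ and $t-1$, at $v$ and $v^-$ respectively. We let $\phi_j(v)$ be $c_j$ minus the sum of their values.
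- An *averaging* gate reads one gate $l$ of level $t+1$. We let $\phi_j(v)=c_j-\frac1k\sum_{a\in F}z_l(va)$.

The *target* of the gate is the point of $[0,\kappa_j(v)]$ closest to $\phi_j(v)$. A word is *$\delta$-correct* if every gate of its level is within $\delta$ of its target there. A word of length $T$ is *$\delta$-sound* if all its non-empty prefixes, and all their children, are $\delta$-correct.

Write $\langle x\rangle$ for the point of $[0,1]$ closest to $x$. We may use compound gates $\langle c+\sum_l\lambda_lz_l\rangle$ with small integer coefficients. For each unit of a positive $\lambda_l$ take a new gate computing $1-z_l$, and add one to $c$. For each unit of a negative $\lambda_l$ take a new copy of $z_l$, made by negating twice. One more local gate then gives the result. Its constant will be non-negative in all our uses. The error is at most the sum of the errors of the gates involved.

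**Lemma 2** *Let $\Phi$ be a quantified Boolean formula of length at least 10, and let $\gamma=1/|\Phi|$. In polynomial time we can construct an averaging circuit with constants in unary, an output gate of level 1, a number $\delta\ge1/\mathrm{poly}(|\Phi|)$, and a randomized polynomial time decoder with oracle access to an assignment. For every assignment, with $\sigma$ denoting the fraction of $\delta$-sound words in $F^T$, the following hold.*

*(a) The decoder returns the truth value of $\Phi$ with probability at least $\sigma-\gamma/20$, and a wrong value with probability at most $\gamma/100$. Otherwise it gives up.*

*(b) If $\sigma\ge0.998$ and all words of length one are $\delta$-correct, then the average value of the output gate is within 0.01 of the truth value of $\Phi$.*

**Proof :** We begin with the arithmetization of [25, 26]. Let $\Phi=Q_1y_1\cdots Q_dy_d\,\psi$, with $\psi$ in conjunctive normal form. We may assume that every variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, tied to it by a cycle of implications.

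Represent the literals by $y_i$ and $1-y_i$, and let $P$ be the product over the clauses of $1-\prod(1-\text{literal})$. It has degree at most three in each variable. Writing $P|_0$ and $P|_1$ for the substitutions into $y_i$, define

$$\forall_iP=P|_0P|_1,\qquad \exists_iP=1-(1-P|_0)(1-P|_1),\qquad L_iP=(1-y_i)P|_0+y_iP|_1 .$$

Let $O_2,\dots,O_T$ be the sequence $Q_1,L_1,\ Q_2,L_1,L_2,\ \dots,\ Q_d,L_1,\dots,L_d$, and let $P_t=O_{t+1}\cdots O_TP$. Quantifiers are applied only to multilinear polynomials. So every $P_t$ has degree at most three in each variable. The constant $P_1$ is the truth value of $\Phi$.

Put $\alpha=\gamma/(100T)$, and let $F$ be a prime field with $12/\alpha^3\le k\le24/\alpha^3$. A word $v=a_1\cdots a_t$ defines a point $y(v)$. Start from zero, and for $h=2,\dots,t$ set the variable of $O_h$ to $a_h$. Let $f(v)=P_t(y(v))$. We need three facts.

- If $|v|=1$ then $f(v)$ is the truth value of $\Phi$.
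- If $|v|=T$ then $f(v)$ can be computed in polynomial time.
- If $|v|=t<T$ then $G_v(a)=f(va)$ is a polynomial of degree at most three, and $f(v)=\Psi(v,G_v)$. Here $\Psi(v,G)$ is obtained from $G(0)$, $G(1)$ and $y(v)$ by the formula for $O_{t+1}$.

From now on $G$ ranges over the $k^4$ polynomials of degree at most three, and $b$ ranges over $F$.

*The circuit.* A local gate with no inputs, constant 1 and a suitable cap indicates whether the last letter is $a$. We copy these bits from level to level, so that level $t$ has the whole word. The gate $\langle5-3x-3y\rangle$ gives exactly the NAND of two inputs which are within 0.1 of Boolean values. Hence we can compute any polynomial time predicate of $v$, and the errors do not grow with its depth. We write $[\cdot]$ for these predicates.

Every level has gates $X_b$, $Z$ and $Y_b$, and every level below $T$ also has gates $A_G$ and $B_G$. At level $T$ let $X_b=[f(v)=b]$. Below it let

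$$A_G(v)=\frac1k\sum_aY_{G(a)}(va),\qquad B_G=\langle A_G-\alpha\rangle,\qquad X_b=\Big\langle\sum_G\big\langle B_G+[\Psi(v,G)=b]-1\big\rangle\Big\rangle .$$

At all levels let

$$Z=\Big\langle\sum_bX_b-1\Big\rangle,\qquad Y_b=\langle X_b-Z\rangle .$$

To obtain $A_G$, make for each letter $a$ a copy of $Y_{G(a)}$ on the next level, with cap zero unless the last letter is $a$. Add these copies, apply an averaging gate with constant 1, and negate. The output gate is $Y_1$ of level 1.

Apart from the predicates, these formulas have constant depth and polynomial size. So the gate errors change each estimate below by at most $\delta\cdot\mathrm{poly}(|\Phi|)$. We choose $\delta$ to make this at most $\alpha/2$.

*The weights are normalized.* At every $\delta$-correct word,

$$\sum_bY_b\le1+\alpha/2. \tag{3}$$

Indeed, suppose that $Z$ and the $Y_b$ are computed exactly from the $X_b$. If $Z=0$ then $\sum X_b\le1$. If $Z=1$ then all $Y_b$ vanish. Otherwise $\sum X_b=1+Z$, and either all $Y_b$ vanish or some $X_b$ is lowered by $Z$. In each case $\sum Y_b\le1$.

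*The lists are short.* Let $v$ be a non-empty proper prefix of a sound word. Let $\bar A_G$ be the exact average of the values $Y_{G(a)}(va)$. Then $|A_G(v)-\bar A_G|\le\alpha/2$.

Take any $\ell\le2/\alpha$ distinct polynomials. For each $a$, the sum of their values $Y_{G(a)}(va)$ is at most $\sum_bY_b(va)$ plus the number of pairs which agree at $a$. A pair agrees on at most three letters. Applying (3) to the children of $v$, we get for these polynomials

$$\sum\bar A_G\le1+\frac\alpha2+\frac{3\ell^2}{2k}\le1+\alpha .$$

Hence fewer than $2/\alpha$ polynomials have $\bar A_G\ge\alpha$. Applying the same bound to just those gives $\sum_G\langle\bar A_G-\alpha\rangle\le1$. Each $G$ contributes to one $X_b$, so $Z$ is zero up to the gate errors. Since $G_v$ contributes to $X_{f(v)}$,

$$Y_{f(v)}(v)\ge\bar A_{G_v}-2\alpha=\frac1k\sum_aY_{f(va)}(va)-2\alpha. \tag{4}$$

*The truth keeps its weight.* Let $\sigma(v)$ be the fraction of sound words among the extensions of $v$ to length $T$. We claim that

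$$Y_{f(v)}(v)\ge\sigma(v)-2\alpha(T-|v|+1). \tag{5}$$

This is trivial if $\sigma(v)=0$. Otherwise $v$ is a prefix of a sound word. At level $T$ the claim holds because $X$ indicates $f(v)$. Below level $T$ it follows by induction from (4).

Averaging (5) over level 1, the true value has average weight at least $\sigma-\gamma/50$. Together with (3) this proves (b).

*The decoder.* Draw a uniformly random word of length $T$. For each non-empty proper prefix $v$, list the polynomials with $A_G(v)\ge2\alpha$. Replace the list by the empty one if it has $2/\alpha$ or more members. Now compute $b=f$ at the full word and walk backward. To go from $va$ to $v$, choose a listed $G$ with $G(a)=b$ and replace $b$ by $\Psi(v,G)$. Give up if there is no such $G$. At level 1 return $b$.

The list at $v$ does not depend on the next letter. So the probability that, at some step, a listed $G\ne G_v$ agrees with $G_v$ on the next letter is at most $T\cdot(2/\alpha)\cdot(3/k)\le\alpha T$. If this does not happen, then every polynomial chosen is the true one, and no wrong value is returned.

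Suppose the word is sound and all its prefixes have $\sigma(v)\ge4\alpha T$. Then no list is discarded. Also $\bar A_{G_v}\ge3\alpha$, by (5) at the children of $v$, so every list contains $G_v$. The probability that the word is sound and has a prefix with $\sigma(v)<4\alpha T$ is at most $4\alpha T$, as we see by conditioning on the shortest such prefix. So the truth is returned with probability at least $\sigma-5\alpha T=\sigma-\gamma/20$. Q.E.D.

## 5. From Circuits to Markets

Take an averaging circuit with an output gate of level 1, and let $\delta>0$. Let $R$ be the smallest integer which is at least 1000, $N+1$, $k$, $T$, $1/\delta$, and all numerators and denominators of the $c_j$. Put $C=R^4$ and $U=R^{10}$.

The market has days $0,\dots,T+1$. A shock is either a letter or an *alarm*. There is one alarm for each gate and one more, denoted by $*$. The letters share probability $1-R^{-2}$ equally, and the alarms share $R^{-2}$ equally. So every shock has probability at least $R^{-3}$. An alarm closes the market. We identify a word of length at most $T$ with the history having those letters as its shocks.

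Let $j$ be a gate of level $t$. The *test* of $j$ is the state in which its alarm occurs on day $t+1$ if $j$ is local, and on day $t+2$ if $j$ is averaging. The *output test* is the state in which $*$ occurs on day 2. Let $\rho_*$ be its probability.

The traders are as follows. Every number not shown is zero.

| Trader | Money | Endowment | Utility per unit |
|---|---|---|---|
| Dealer $t$, for $1\le t\le T$ | $N+2$ | 1 at the letters of day $t$ | 1 in those states |
| Register $j$, for a gate of level $t$ | 0 | $\kappa_j(a)$ at letter $a$ of day $t$ | $1+h_j$ at the letters of day $t$; $U$ in the test of $j$; 2 in the test of each gate reading $j$; 2 in the output test if $j$ is the output |
| Ballast | $C$ | none | 2 in the test of each gate |
| Merchant | 0 | $C+c_j$ in the test of $j$; 2 in the output test | $1/4$ in those states |
| Spender | 1 | none | 400 on day 0 |
| Speculator | 0 | 3 on day 0 | 100 on day 0; $100/\rho_*$ in the output test |

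Here $h_j$ is the value that $H$ would have for register $j$ at a letter of day $t$ if all later prices were 1. It does not depend on the history. This is a simple market of size polynomial in $R$.

Given an outcome, define an assignment by $z_j(v)=\min(m_{jv},\kappa_j(v))$, where $m_{jv}$ denotes the savings of register $j$. Call a history *calm* if the error is at most $\eta$ there and at all its prefixes. In this section $O(\eta)$ hides a polynomial in $R$, and $\eta$ is a sufficiently small inverse polynomial in $R$.

A trader with zero utility in a state has $g=-1$ there, so by (2) she spends at most her regret. Along a calm history all such spending adds up to $O(\eta)$. The stock of money also changes by $O(\eta)$. We use these two facts throughout.

**Lemma 3** *At a calm history the following hold.*

*(a) On day 0 the speculator saves $1+O(\eta)$.*

*(b) At a word $v$ of length $1\le t\le T$ the price is $1+O(\eta)$, and each register $j$ of level $t$ saves $z_j(v)+O(\eta)$.*

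*(c) In the test of $j$ the price is $\frac{C+c_j}{C+\lambda}+O(\eta)$, where $\lambda$ is the sum of the values of $j$ and of the gates it reads along this history. In the output test the price is $\frac2{1+z}+O(\eta)$, where $z$ is the value of the output gate.*

**Proof :** (a) The speculator's savings equal what the spender spends, up to $O(\eta)$. If $q_0<1/200$, then the speculator has $g<-1/2$. By (2) she saves at least $600-2\eta$, which is impossible. So $q_0\ge1/200$. The spender then has $g\ge1$ and $H=0$, and spends all but $\eta$ of her unit.

(b) Dealer $t$ has $g=q_v-1$ and $H=0$. Suppose $q_v>1$. At most $N+1$ units of the good exist, so total spending is at most $N+1+O(\eta)$. The dealer therefore saves at least $1/2$, and (2) gives $q_v\le1+2\eta$.

Suppose $q_v<1$. The registers of level $t$ come without money, so the holdings of the traders other than this dealer fall by at most $O(\eta)$. She therefore spends at least $1/q_v-O(\eta)\ge1/2$, and (2) gives $q_v\ge1-2\eta$.

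Finally, register $j$ can save at most $\kappa_j(v)/q_v=\kappa_j(v)+O(\eta)$.

(c) Let $W$ be the merchant's endowment. Call the other traders with positive utility customers, and let $\mu$ be the money they bring. By (a) and (b), $\mu$ is $C+\lambda+O(\eta)$ or $1+z+O(\eta)$ respectively. So $0.9\le W/\mu\le2.1$. The merchant saves what the customers spend, up to $O(\eta)$. Everybody has $H=0$.

If $q\le3$, then the merchant has $g\le-1/4$ and saves $W/q-O(\eta)$. This is at most $\mu+O(\eta)$, so $q\ge0.8$. Thus $q\ge0.8$ in every case. The customers then have $g\ge0.6$, and they spend $\mu-O(\eta)$. The merchant can save at most $W/q$, so $q\le3$ does hold. Hence $W/q=\mu+O(\eta)$. Q.E.D.

A register gets much more utility from her own test than from any other. So she saves until the expected price in that test falls to 1, which is the rule of her gate.

**Lemma 4** *If a word $v$ and all its extensions by at most two days are calm, then $v$ is $\delta$-correct.*

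**Proof :** Let $j$ be a gate of level $|v|$, and put $\Delta=\phi_j(v)-z_j(v)$. Let $\rho\ge R^{-3}/2$ be the probability of reaching the test of $j$ from $v$.

All the later states which register $j$ likes are tests within two days. By lemma 3 she has $g>0$ in each of them. At $v$ she has $g=h_j+O(\eta)$. So, up to $O(\eta)$, her $H-g$ at $v$ is the sum over these tests of the conditional probability times $u(q-1)$.

The tests other than her own contribute at most 3 in absolute value. In her own test $0\le c_j,\lambda\le R$, so $q-1$ differs from $(c_j-\lambda)/C$ by at most $R^2/C^2+O(\eta)$. Conditioned on reaching that test, the mean of $c_j-\lambda$ is $\Delta$, for both kinds of gate. Since $C/(\rho U)\le2R^{-3}$,

$$\left|\frac{C}{\rho U}(H-g)-\Delta\right|\le R^{-2}+6R^{-3}+O(\eta)\le2R^{-2}.$$

If $\Delta>3R^{-2}$, then $H-g\ge1$, and (2) gives $z_j(v)=\kappa_j(v)-O(\eta)$. The target lies between $z_j(v)$ and $\kappa_j(v)$. If $\Delta<-3R^{-2}$, then $g-H\ge1$, and (2) gives $z_j(v)\le\eta$. The target lies between 0 and $z_j(v)$. In the remaining case the distance to the target is at most $|\Delta|$. In all cases it is at most $3R^{-2}\le\delta$. Q.E.D.

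**Lemma 5** *Suppose all histories up to day 2 are calm. Then $q_0$ is within 0.02 of the average of $2/(1+z)$ over the first letter, where $z$ is the value of the output gate.*

**Proof :** Call this average $\bar q$. By lemma 3, on day 0 the speculator has $H=100\bar q-\rho_*+O(\eta)$ and $g=100q_0-1$. She saves $1+O(\eta)$, so (2) gives $g\le H+O(\eta)$. In particular $q_0\le2.1$. She therefore spends $3/q_0-1-O(\eta)\ge1/3$, and (2) gives $H\le g+O(\eta)$. Hence $q_0=\bar q+(1-\rho_*)/100+O(\eta)$. Q.E.D.

## 6. Hardness

Given $\Phi$, take the circuit of lemma 2 and the market of section 5. Add traders with no money and no endowment until there are $n\ge R^{10}/\eta$ traders. They have no effect on the errors. The size of the market is polynomial in $|\Phi|$.

An alarm occurs in the first $T$ days with probability at most $1/R$. Consider an $\eta$-sound complete history without such an alarm. Lemma 4 applies to the prefixes of its word and to their children, so the word is $\delta$-sound. Each word of length $T$ has probability at most $k^{-T}$. Hence in every outcome

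$$\sigma\ge\Pr[\text{the complete history is }\eta\text{-sound}]-1/R. \tag{6}$$

**Theorem 6** *It is PSPACE-hard to distinguish simple markets in which every $(1/n)$-equilibrium has $q_0\le1.1$ from simple markets in which every $(1/n)$-equilibrium has $q_0\ge1.9$.*

**Proof :** Take a $(1/n)$-equilibrium. Suppose a complete history fails to be $\eta$-sound because $\mathrm{err}(v)>\eta$. Then it passes through the ancestor of $v$ three days earlier, or through day 0 if there is none. That ancestor has probability at most $R^9\pi(v)$. So the probability of failure is at most

$$R^9\sum_v\pi(v)\,\frac{\mathrm{err}(v)}{\eta}\le\frac{R^9}{n\eta}\le\frac1R.$$

By (6), $\sigma\ge1-2/R\ge0.998$. Some complete history is sound, so all histories up to day 3 are calm. By lemma 4 all words of length one are $\delta$-correct, and lemma 2(b) applies.

On $[0,1]$ we have $2-2z\le2/(1+z)\le2-z$. So lemma 5 gives $q_0\le1.03$ if $\Phi$ is true, and $q_0\ge1.96$ if it is false. Q.E.D.

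An outcome has exponential size, so an algorithm has to give it one history at a time. A *simulator* receives a market, a history $v$ and a random string, and returns $q_v$ and the savings at $v$. For each fixed random string its answers must form an outcome.

**Theorem 7** *There is a constant $c>0$ for which the following hold.*

*(a) Suppose a polynomial time simulator makes the complete history $(1/n)$-sound with probability at least $n^{-c}$ on every simple market with sufficiently many traders. The probability is over the shocks and the random string. Then PSPACE = BPP.*

*(b) Suppose every such market has an outcome with this guarantee whose savings are computed from the history by a Boolean circuit of size polynomial in that of the market. Then PSPACE = MA.*

**Proof :** Choose $c$ so that $n^{-c}\ge\gamma$ in our construction. Note that $1/n\le\eta$ and $R\ge k\ge2/\gamma$. So by (6) the expectation of $\sigma$ over the random string is at least $\gamma/2$.

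(a) Run the decoder of lemma 2, reading the assignment from the simulator's answers. It returns the truth value of $\Phi$ with probability at least $\gamma/2-\gamma/20$, and a wrong value with probability at most $\gamma/100$. Repeat it $O(1/\gamma^2)$ times independently, and accept if it returns 1 in at least a $\gamma/10$ fraction of the runs.

(b) Merlin sends the Boolean circuit. Arthur truncates its outputs to the caps and runs the same test. The bound $\gamma/100$ holds for every assignment, so no circuit makes him accept a false formula with high probability. Q.E.D.

Part (b) does not mention how the circuit is found. In particular it covers neural networks of polynomial size and precision which update the distribution of money from day to day, whatever their training time.

## 7. General Case

In this section we show that the problems above always have solutions, and that polynomial space suffices to find them. The market need not be simple, and its numbers are written in binary.

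Let $D$ be the last possible day. Choose $u^-\le1\le u^+$ of polynomial length so that all positive utilities lie between them. Put

$$q^-=\frac1{2u^+},\qquad q^+_t=\left(\frac{2u^+}{u^-}\right)^{D-t+1}.$$

**Theorem 8** *Every market of section 2 has an equilibrium whose prices on day $t$ lie in $[q^-,q_t^+]$.*

**Proof :** Let the prices range over these intervals. Describe each plan by the fraction of her wealth which the trader saves at each history. All savings, and all values $g$ and $H$, are continuous in these variables.

Consider the following correspondence. A saving fraction is sent to 1 if $H>g$, to 0 if $H<g$, and to $[0,1]$ otherwise. A price $q_v$ is sent to its upper bound if $M_v>M_{v^-}$, to its lower bound if $M_v<M_{v^-}$, and to its whole interval otherwise. Kakutani's theorem gives a fixed point, and all regrets vanish there.

If $M_v<M_{v^-}$, then $q_v=q^-$. So everybody has $g<0$ and saves everything, a contradiction. If $M_v>M_{v^-}$, then $q_v=q_t^+$. Every trader who likes the good has $1+g\ge2u^+q_{t+1}^+>1+H$ and saves nothing. The others have no endowment, so their savings cannot grow. This is again a contradiction. Hence $M_v=M$ everywhere. Q.E.D.

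**Theorem 9** *Given a market and a rational $\epsilon>0$, one can simulate in polynomial space an $\epsilon$-equilibrium in which every complete history is $\epsilon$-sound. In particular, the promise problem of theorem 6 is PSPACE-complete.*

**Proof :** A *label* of a history consists of a price in $[q^-/2,q_0^+]$ and, for each trader, savings in $[0,M]$ and an estimate of $H$ in $[0,u^+q_0^+]$. All these numbers lie on a grid. Call a labeling *valid* if at every history three conditions hold. The consumption given by (1) is non-negative, the recursion for $H$ holds up to $\tau$, and the error computed from the estimates is at most $\tau$.

In a valid labeling the estimates are within $(D+1)\tau$ of the true values. All quantities are at most exponential in the input length. So for a suitable $\tau$ of polynomial length, every true error is at most $\epsilon/(D+1)$. This gives both conclusions.

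To see that a valid labeling exists, take the equilibrium of theorem 8. Multiply all savings by $1-\xi$, and round everything down to a grid of mesh $\zeta$. Where a trader's savings did not increase, they still do not. Where they did, her endowment $w$ is positive, and the new increase costs at most $(1-\xi)w+q_0^+\zeta$. This is at most $w$ if $\zeta$ is small compared with $\xi$. The other two conditions hold if $\xi$ and $\zeta$ are small compared with $\tau$. Polynomial length suffices for both numbers.

Each condition involves only a history, its parent and its children. So we can decide whether given labels of a history and its parent extend validly to the subtree below it, by trying all labels for the children and recursing. The depth is at most $D+1$, so this takes polynomial space. On input $v$, walk from day 0 to $v$. Choose the lexicographically first extendable label on day 0, and then the first admissible tuple of extendable labels for the children at each step. The answers for different $v$ come from one valid labeling. Q.E.D.

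## 8. Two Polynomial Cases

Jain's algorithm [13, corollary 6 and section 7] finds in polynomial time an exact equilibrium, with positive prices, of a linear exchange market in which everybody likes the goods she owns. Goods in zero supply can be removed first and priced out afterward. We use it to show that both the uncertainty and the restriction on trade are needed for our hardness results.

**Theorem 10** *An exact equilibrium can be computed in polynomial time (a) if the chain is a single path, and (b) for any chain, if the constraints (1) are replaced by a single budget constraint, with every good and the final money traded contingent on the history.*

**Proof :** (a) Form a static market whose goods are money and the good of each day. Split trader $i$ into parts. One part owns $m_i$. It values money at 1 and the goods as $i$ does. The part for day $t$ owns her endowment of that day. It has the same values, except that the goods of earlier days are worthless to it.

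Take an equilibrium, and let $q_t$ be the price of money divided by that of good $t$. Let each part keep its income as money until it spends it. No part borrows, and every unit of money is put to its best remaining use. So all regrets vanish. The goods clear, so $M_v=M$.

(b) Let $\mu(s)$ be the probability of visiting $s$. Form a static market with money and one good for each reachable state. Trader $i$ owns $m_i$ and $\mu(s)w_i(s)$, and values these goods at 1 and $u_i(s)$. Take an equilibrium with prices $p$ and allocation $x$.

Price the good of history $v$ at $\pi(v)p_{s(v)}$, and money at a complete history $v$ at $\pi(v)$ times its static price. Give $i$ the amount $x_{is}/\mu(s)$ whenever state $s$ occurs, and her static amount of money at the end. Incomes and ratios of utility to price are unchanged, and all markets clear. Q.E.D.

## 9. Toward Constant Accuracy

Our theorems allow most histories to be wrong, but they ask for inverse polynomial accuracy on the rest. We do not know whether a constant relative error for every trader is still PSPACE-hard. We also use utilities which depend on the state. The corresponding question for traders who share one strictly concave utility function is not settled here.

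One intermediate model seems especially interesting. Suppose traders can save in contingent claims but cannot borrow. The splitting in theorem 10(a) then gives a static linear market with one good for each history. Jain's convex program applies to it, but has exponential size. It would be good to know whether that program can be solved along a random history in polynomial time.

## References

[1] F. Allen and D. Gale. Limited market participation and volatility of asset prices. *American Economic Review*, 84, 1994.

[2] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

[3] M. Azinovic, L. Gaegauf, and S. Scheidegger. Deep equilibrium nets. *International Economic Review*, 63, 2022.

[4] T. Bewley. The optimum quantity of money. In *Models of Monetary Economies*, Federal Reserve Bank of Minneapolis, 1980.

[5] J.-Y. Cai, A. Pavan, and D. Sivakumar. On the hardness of permanent. In *STACS*, 1999.

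[6] S. Chandra and T. D. Chandra. Undecidability in macroeconomics. Technical Report 93-1340, Cornell University, 1993.

[7] X. Chen, D. Dai, Y. Du, and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In *FOCS*, 2009.

[8] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56, 2009.

[9] X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM*, 64, 2017.

[10] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26, 1997.

[11] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802, 2026.

[12] J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. In *STOC*, 2019.

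[13] K. Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. In *FOCS*, 2004.

[14] P. Krusell and A. A. Smith. Income and wealth heterogeneity in the macroeconomy. *Journal of Political Economy*, 106, 1998.

[15] F. Kubler and K. Schmedders. Approximate versus exact equilibria in dynamic economies. *Econometrica*, 73, 2005.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

[17] L. Maliar, S. Maliar, and P. Winant. Deep learning for solving dynamic economic models. *Journal of Monetary Economics*, 122, 2021.

[18] B. Moll. The trouble with rational expectations in heterogeneous agent models: a challenge for macroeconomics. arXiv:2508.20571, 2025.

[19] E. I. Nenakov and M. E. Primak. One algorithm for finding solutions of the Arrow-Debreu model. *Kibernetika*, 3, 1983.

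[20] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31, 1985.

[21] C. H. Papadimitriou and M. Yannakakis. An impossibility theorem for price-adjustment mechanisms. *Proceedings of the National Academy of Sciences*, 107, 2010.

[22] R. Radner. Existence of equilibrium of plans, prices, and price expectations in a sequence of markets. *Econometrica*, 40, 1972.

[23] M. K. Richter and K.-C. Wong. Non-computability of competitive equilibrium. *Economic Theory*, 14, 1999.

[24] J. Rust. Dealing with the complexity of economic calculations. Manuscript, Yale University, 1997.

[25] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39, 1992.

[26] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39, 1992.
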